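\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ov}{\mathrm{ov}}
\newcommand{\negl}{\mathrm{neg}}
\begin{document}
\title{Parallel Search against the Critical Independent Distribution on a Binary AND-OR Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suzuki (2017) showed that non-depth-first search gains nothing against the hardest independent distribution on a uniform binary AND-OR tree. We ask how much is lost when parallelism forces a search out of depth-first order. We consider the uniform binary tree of height $h$ under the critical independent and identical distribution, and algorithms that query at most $P$ leaves per round, where $2\le P\le 2^h$. The overhead is $P$ times the least expected number of rounds, divided by the optimal sequential cost. We prove that its logarithm is $(\log P)^2/h$, up to an additive constant and factors polylogarithmic in $h/\log P$. In particular:
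(1) The speed-up is $(1-o(1))P$ if $\log P=o(\sqrt{h/\log h})$.
(2) The speed-up of every algorithm is $o(P)$ if $\log P$ grows faster than $\sqrt h\log^4h$.
(3) If $P$ is a fixed positive power of the number of leaves, every algorithm loses a positive power of $P$.
The lower bound rests on showing that the next query of a nearly optimal algorithm is predictable.

\vspace{\baselineskip}

MSC[2010] 68T20; 68W40; 68W10; 68Q17
\end{abstract}

\section{Introduction}

An AND-OR tree is a game tree whose leaves carry hidden truth values. An algorithm queries leaves until it knows the value of the root. Its cost against a distribution is the expected number of queries. Our trees are uniform and binary, so a tree of height $h$ has $2^h$ leaves. We write ID for a distribution with independent leaves, and IID when the leaves are also identically distributed.

\begin{defi}
Let $p=(\sqrt5-1)/2$ and $\varphi=1/p$. Under the \emph{critical IID}, each leaf takes with probability $p$ the value that does not settle its parent.
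\end{defi}

Pearl \cite{Pe80} found that the left-to-right depth-first algorithm SOLVE has cost $\varphi^h$ against this distribution, while every other fixed IID is exponentially easier. Tarsi \cite{Ta83} proved SOLVE optimal. Following Liu and Tanaka \cite{LT07}, Suzuki and Niida \cite{SN15} showed that the hardest ID for depth-first algorithms is an IID. Suzuki \cite{Su17} extended this to all algorithms. He showed that depth-first search remains optimal against the hardest ID, although against some other IDs it pays to suspend a subtree.

These results do not say how far from depth-first a nearly optimal algorithm can be. That question governs parallel search, where many subtrees are unfinished at the same time.

\begin{defi}
A \emph{$P$-algorithm} works in rounds. In each round it chooses at most $P$ leaves on the basis of the earlier rounds, and learns their values. Let $T(h,P)$ be the least expected number of rounds in which a $P$-algorithm finds the value of the root under the critical IID. The \emph{overhead} is
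\[
\ov(h,P)=P\,T(h,P)/\varphi^h .
\]
Thus the best possible speed-up is $P/\ov(h,P)$.
\end{defi}

Communication is free in this model, so the overhead measures only wasted search. Karp and Zhang \cite{KZ98} obtained a speed-up of order $h$ over SOLVE with $h+1$ processors, on every assignment. Alth\"ofer \cite{Al93} proved an average-case linear speed-up. Broder et al. \cite{BKRU91} also studied the parallel complexity of game trees. To our knowledge, it was not known whether $\ov(h,P)$ can stay bounded when $P$ is superpolynomial in $h$, or whether it must grow when $P$ is a small power of the number of leaves.

We answer both questions. With $\Lambda=\log(2+h/\log P)$, the main theorem (Theorem~\ref{main}) states that for $2\le P\le2^h$,
\[
c\exp\Big(\frac{c\,(\log P)^2}{h\Lambda^8}\Big)\le\ov(h,P)\le
\exp\Big(\frac{C\Lambda(\log P)^2}{h}\Big)+\frac1P .
\]
Linear speed-up therefore ends at $P=\exp(h^{1/2+o(1)})$. We do not determine the correct power of $\Lambda$, and we do not treat multi-branching trees.

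In section 2, we fix notation and prove an identity that measures the waste of each query. In section 3, we give a specific algorithm, which proves the upper bound. In section 4, we show that a search with little waste is predictable. In section 5, we apply this to one block of levels at a time and obtain the lower bound.

Some ingredients have precedents. Removing the lowest gates one level at a time goes back to Tarsi \cite{Ta83} and Saks and Wigderson \cite{SW86}. The identity of section 2 refines, for our trees, the inequality of O'Donnell et al. \cite{OSSS05}. The opening leaves of section 3 form one half of the minimal tree of Knuth and Moore \cite{KM75}. Inventing the answers inside a block until its value must be read is a technique from query composition; see Gavinsky et al. \cite{GLSS19}.

\section{Preliminaries}

\subsection{Notation}

Put $q=1-p=p^2$. After complementing the values on alternate levels, every internal node is a NAND gate. Under the critical IID, every node then has value 1 with probability $p$. The root is $o$, and the \emph{level} of a node is its distance from the leaves. When $u,v,w$ occur together, $u$ is a gate with children $v$ and $w$.

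A \emph{state} is a set of revealed leaves with their values. A \emph{search} queries distinct leaves one at a time. It may be randomized, and it may stop at any moment. The \emph{drift} of a function of the state at a leaf $\ell$ is the expected change caused by querying $\ell$. A function is a submartingale if all its drifts are nonnegative.

In $\E\sum_\ell$, the sum runs over the queries of the search, and each term is evaluated just before its query. Other expectations refer to the final state unless we say otherwise. The expected total change of a function equals $\E\sum_\ell$ of its drift.

Logarithms are natural, and $x^\pm=\max(\pm x,0)$. The letters $c,C$ denote positive absolute constants. We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ if both $A\lesssim B$ and $B\lesssim A$.

\subsection{Previous results}

The following is needed only for the last corollary.

\begin{theo} (Pearl \cite{Pe82}) \label{pearl}
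On the uniform binary minimax tree of height $h$ with independent leaf values from a common continuous distribution, the expected number of queries of alpha-beta search is $\varphi^{h+o(h)}$.
\end{theo}

Besides the inequalities of Doob and Hoeffding, we use two standard facts. By the Paley--Zygmund inequality, if $U,U'\ge0$ are independent and identically distributed, then
\begin{equation}\label{pz}
\E U^2\lesssim(\E U)^2\quad\mbox{implies}\quad\E\min(U,U')\gtrsim\E U .
\end{equation}
By symmetrization and Khintchine's inequality, independent centered variables satisfy, for $n\ge2$,
\begin{equation}\label{mz}
\Big\|\sum_iU_i\Big\|_n\le2\sqrt n\,\Big(\sum_i\|U_i\|_n^2\Big)^{1/2}.
\end{equation}

\subsection{Efficiency of a query}

Fix any ID, allowing probabilities 0 and 1. Let $p_v=1-q_v$ be the probability that $v$ has value 1, and let $X_v$ be this probability conditioned on the state.

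We attach a triple $(Z_v,Y_v,W_v)$ to each node. If $p_v\in\{0,1\}$, it is always $(0,0,1)$. Any other leaf has $(0,0,1)$ until it is queried, and then $(1,0,0)$ for value 0 or $(0,1,0)$ for value 1. Any other gate has
\begin{equation}\label{triple}
\begin{aligned}
Y_u&=1-(1-Z_v)(1-Z_w),\\
Z_u&=Y_vY_w+(p_wq_vY_vW_w+p_vq_wW_vY_w)/p_u,\\
W_u&=W_vW_w+(q_wY_vW_w+q_vW_vY_w)/p_u .
\end{aligned}
\end{equation}
Informally, a partly searched node is a mixture of a node known to be 0, a node known to be 1, and an untouched node.

For a leaf $\ell$ under $v$, let $S(\ell,v)$ be the set of siblings of the nodes on the path from $\ell$ (included) to $v$ (excluded). Put
\[
e_v(\ell)=\prod_{w\in S(\ell,v)}(1-Z_w).
\]
We call $e(\ell)=e_o(\ell)$ the \emph{efficiency} of the query.

\begin{prop}\label{drift}
Each triple is nonnegative with sum 1, and $X_v=Y_v+p_vW_v$. At a leaf $\ell$ under $v$, its drift is $b_v\,(q_v,p_v,-1)$, where $b_v\ge0$ and
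\begin{equation}\label{b}
p_vq_vb_v=p_\ell q_\ell\,e_v(\ell)\prod_{w\in S(\ell,v)}p_w .
\end{equation}
\end{prop}

\begin{proof}
If $p_v\in\{0,1\}$, take $b_v=0$. The right side of \eqref{b} vanishes too, since otherwise all nodes from $\ell$ to $v$ would have probabilities in $(0,1)$. The assertions are clear for the remaining leaves.

For the remaining gates we use induction. From $p_u=q_w+p_wq_v=q_v+p_vq_w$ we get $Z_u+Y_u+W_u=1$ and $Z_u+q_uW_u=X_vX_w=1-X_u$. At a leaf under $v$, the drift of $Y_u$ is $(1-Z_w)q_vb_v$, and that of $X_u$ is 0. So the drift has the stated form with $b_u=(1-Z_w)q_vb_v/p_u$. Since $q_u=p_vp_w$, equation \eqref{b} follows.
\end{proof}

Under the critical IID, the drift of $W_o$ is thus $-p^he(\ell)$. Also $W_o=0$ once the root is known. Hence a search that starts in any state and finds the value of the root satisfies
\begin{equation}\label{identity}
\E\sum_\ell e(\ell)=\varphi^h\,W_o(\mbox{starting state}).
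\end{equation}
Since $e(\ell)\le1$, we get $\ov(h,P)\ge1$, which includes Tarsi's theorem for this distribution.

\section{A specific algorithm}

In this section the distribution is the critical IID. Take $j\ge1$ and a tree of height $2j+1$, whose root has children $v,w$. A leaf under $v$ is \emph{opening} if, on the path from $v$ to it, every node at odd distance from $v$ is a left child. Opening leaves under $w$ are defined likewise.

Algorithm $\mathrm{PAIR}_j$ runs one copy of SOLVE on $v$ and another on $w$. While both values are unknown, it repeats the following step.
\begin{itemize}
\item If the next leaf under $v$ is not opening, query it.
\item Otherwise, if the next leaf under $w$ is not opening, query that leaf.
\item Otherwise query both next leaves at once. This is a \emph{double step}.
\end{itemize}
If one child turns out to be 0, it stops. If one turns out to be 1, it finishes the other copy.

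\begin{prop}\label{pair}
Let $n_j$ be the expected number of queries of $\mathrm{PAIR}_j$.

(1) We have $\varphi^{2j+1}\le n_j\le\varphi^{2j+1}/(1-q^j)$. The second moment of the number of queries is at most $4n_j^2$.

(2) The expected number of double steps is at least $c\varphi^j$.
\end{prop}

\begin{proof}
(1) When SOLVE on $v$ is about to query $\ell$, each node of $S(\ell,v)$ is untouched or known to be 1. Thus $e_v(\ell)=1$. If $\ell$ is opening, the siblings at odd distance from $v$ are untouched, and \eqref{triple} gives $Z_v=q^jZ_\ell$. So $Z_v=0$ just before an opening query, and $Z_v\le q^j$ just after it. The same holds for $w$.

Regard a double step as two consecutive queries. Whenever one copy makes a query, the other is just before an opening query, just after one, or finished with value 1. Hence every query has efficiency at least $1-q^j$, and \eqref{identity} gives the bounds on $n_j$.

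It also shows that the expected number of remaining queries is always at most $2n_j$. If $n$ queries are made, then $n^2\le2\sum_{t\le n}(n-t+1)$. This gives the second moment.

(2) Let $O_j$ be the number of opening queries in a complete run of SOLVE on $v$. The number of double steps is the minimum of two independent copies of $O_j$.

The opening leaves lie under the two children of the left child of $v$. The second of these is visited with probability $p$. Therefore $\E O_j=\varphi^j$ and $\E O_j^2\le\varphi\,\E O_{j-1}^2+2\varphi^{2j-2}$. By induction $\E O_j^2\le2\varphi^{2j}$. Now apply \eqref{pz}.
\end{proof}

So $\mathrm{PAIR}_j$ saves a fraction of order $p^j$ of the steps, and wastes a fraction only of order $p^{2j}$ of the queries. This square is the source of the term $(\log P)^2/h$.

\begin{prop}\label{upper}
There are $j_0$ and $c_0\in(0,1)$ such that for $j\ge j_0$ and $m=\lfloor h/(2j+1)\rfloor$,
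\[
\ov(h,P)\le\exp(2q^jm)+P\exp(-c_0p^jm).
\]
\end{prop}

\begin{proof}
First allow any number of queries per round. Let $A_0$ query a single leaf. Let $A_{i+1}$ be $\mathrm{PAIR}_j$ with each query replaced by a run of $A_i$, the two runs of a double step being simultaneous. Each run takes place in an untouched subtree, so $A_i$ makes $n_j^i$ queries on average. Let $T_i$ be its number of rounds.

Let $S$ be the number of steps of $\mathrm{PAIR}_j$. For $j\ge3$ we have $\E S\ge n_j/2\ge8$ and $\|S\|_2\le2n_j$. Given the past, the duration of a step of $A_{i+1}$ has mean between $\E T_i$ and $2\E T_i$, and second moment at most $2\E T_i^2$. Separating the conditional means from the martingale part, we get
\[
\E T_{i+1}\ge\E S\,\E T_i,\qquad
\|T_{i+1}\|_2\le2\|S\|_2\,\E T_i+\sqrt{2\E S}\,\|T_i\|_2 .
\]
By induction $\|T_i\|_2\le16\,\E T_i$. With $T_i'$ an independent copy of $T_i$, Proposition~\ref{pair} and \eqref{pz} give, for large $j$,
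\[
\E T_{i+1}\le n_j\E T_i-c\varphi^j\,\E\min(T_i,T_i')\le\varphi^{2j+1}e^{-c_0p^j}\,\E T_i .
\]

Use SOLVE on the top $h-m(2j+1)$ levels and $A_m$ below them. On average this takes at most $\varphi^h\exp(2q^jm)$ queries and $\varphi^h\exp(-c_0p^jm)$ rounds. Finally split each round with $B$ queries into at most $1+B/P$ rounds.
\end{proof}

\section{Predicting the next query}

In this section the height is a large integer $J$. Put $\delta=1/J$ and $D=\lceil\log^3J\rceil$. The symbol $\negl$ denotes a quantity that is $O(\varphi^JJ^{-a})$ for every fixed $a$, uniformly in everything else. A \emph{predictor} assigns to each state a probability distribution $\pi$ on the leaves.

Given an ID, define weights by $I_o=\varphi^J$ and $I_v=I_up_w$. For a leaf put $c_\ell=I_\ell p_\ell q_\ell$. Under the critical IID, $c_\ell=pq$.

\begin{prop}\label{entropy}
Suppose that an ID satisfies $|p_v-p|\le1/J$ at every node of level at least $D$. Then there is a predictor with $\log(1/\pi)\le2J\log J$ and the following property. For every search, put
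\[
N=\E\sum_\ell c_\ell,\qquad\omega=N-\tfrac12\varphi^J\,\E|X_o-p_o| .
\]
Then $\omega\ge0$ and
\[
\E\sum_\ell c_\ell\log\frac1{\pi(\ell)}\lesssim(N+J\omega)\log^4J+\negl .
\]
\end{prop}

Here $\omega$ is the waste of the search. We guess the next query by walking down from the root, favoring the child that is closer to a proof of value 0. Claim 3 bounds the mistakes at a gate in terms of $\sqrt{Z_vZ_w}$ in the final state. Claim 1 charges $Z_vZ_w$ to the waste. Claim 2 handles barely searched nodes, where the square root matters.

\begin{proof}
Apart from queried leaves, we consider only nodes of level at least $D$, and gates of level greater than $D$. At such a node of level $k$ we have $0.6<p_v<0.7$ and $I_v\asymp\varphi^k$.

Put $d_v=X_v-p_v=q_vY_v-p_vZ_v$ and $\kappa_v=\min(Y_v/p_v,Z_v/q_v)$. Then
\begin{equation}\label{kappa}
p_vZ_v=d_v^-+p_vq_v\kappa_v .
\end{equation}
We have $d_u=p_vp_w-X_vX_w=-(p_wd_v+p_vd_w+d_vd_w)$. Define $s_u$ by the first equation below. The second then follows.
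\begin{equation}\label{slack}
d_u^++s_u=p_wd_v^-+p_vd_w^-,\qquad d_u^-+s_u=p_wd_v^++p_vd_w^++d_vd_w .
\end{equation}
Since $d_u^+\le p_vp_w-(p_v-d_v^-)(p_w-d_w^-)$, we have $s_u\ge d_v^-d_w^-\ge0$.

\vspace{\baselineskip}

\textbf{Claim 1}~ We have $\omega\ge0$ and
\[
\E\sum_\ell c_\ell(1-e(\ell))\le\omega,\qquad
\sum_uI_u\E s_u\le\omega,\qquad
\sum_uI_u\E Z_vZ_w\lesssim\omega .
\]
For sums over any one level, $\sum_vI_v\E|d_v|\le2N$ and $\sum_vI_v\E\kappa_v\lesssim\omega$.

Proof of Claim 1:~ Each $d_v$ has mean 0. Let $A_k$ be the sum of $I_v\E d_v^-=\frac12I_v\E|d_v|$ over level $k$, so that $\omega=N-A_J$. By \eqref{slack}, $A_k-A_{k+1}$ is the sum of $I_u\E s_u$ over level $k+1$. In particular $A_k\ge A_J$.

By Proposition~\ref{drift}, $I_vp_vZ_v$ has drift $c_\ell e_v(\ell)$ at leaves under $v$. Summing over level $k$ and using \eqref{kappa}, we get $A_k+\sum_vI_vp_vq_v\E\kappa_v\le N$. At the root we also get $\E\sum_\ell c_\ell e(\ell)\ge A_J$. This proves everything except the bound on $Z_vZ_w$.

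For that bound, note that $I_uq_u=I_vp_v$. So $I_uq_uZ_vZ_w$ has drift $c_\ell e_v(\ell)Z_w=c_\ell(e_v(\ell)-e_u(\ell))$ at leaves under $v$. The sum over the ancestors of $\ell$ is at most $c_\ell(1-e(\ell))$.
\hfill Q.E.D.(Claim 1)

\vspace{\baselineskip}

Call a level $k$ \emph{middle} if $2D\le k\le J-2D$.

\vspace{\baselineskip}

\textbf{Claim 2}~ The sum of $I_v\E\min(|d_v|,\delta)$ over all nodes of middle level is at most $CD(N+J\omega)+\negl$.

Proof of Claim 2:~ In the final state, call a gate \emph{rough} if one of its children has $|d|\ge1/4$, and \emph{calm} otherwise. By Claim 1, the rough gates of any one level have expected total weight $O(N)$, and so do their children.

Suppose that $u$ is calm and $d_v>0>d_w$. Then $s_u=\min(p_v|d_w|,X_wd_v)\ge|d_vd_w|$. Thus, by \eqref{slack}, every calm gate satisfies
\begin{equation}\label{flow}
I_vd_v^-+I_wd_w^-\le I_u(d_u^++s_u),\qquad I_vd_v^++I_wd_w^+\le I_u(d_u^-+2s_u).
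\end{equation}
Every rough gate satisfies $|d_u|+s_u\ge1/12$. To see this, use the first equation of \eqref{slack} if a child has $d\le-1/4$, and the second otherwise.

The \emph{head} of a node is its lowest ancestor, possibly itself, that is the root or a child of a rough gate. Fix a middle level $k$. Call a node \emph{clear} if its head has level at least $k+D$.

\emph{Nodes that are not clear.} Put $m_v=\min(d_v^-,\delta)+\min(d_v^+,0.7\delta)$. At a calm gate,
\begin{equation}\label{cap}
I_vm_v+I_wm_w\le I_u(m_u+3s_u/\delta).
\end{equation}
Indeed, $x+y\le1+xy$ on $[0,1]^2$, so the negative parts contribute at most $I_u\min(d_u^++s_u,\ 0.7\delta+s_u/\delta)$. The positive parts contribute at most $I_u\min(d_u^-+2s_u,\ 0.98\delta)$.

Iterate \eqref{cap} up to the heads, where $m\le\delta$. The nodes of level $k$ that are not clear thus contribute at most
\[
C\delta DN+CJ\sum_{k<\mathrm{level}(u)\le k+D}I_u\E s_u .
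\]
The sum over $k$ is $O(D(N+J\omega))$.

\emph{Clear nodes.} For $k\le x\le k+D$, let $g_x$ be the expected sum of $I_v|d_v|$ over the clear nodes of level $x$. Let $r_x$ be the expected total weight of the clear rough gates of level $x$. For $x>k$, the clear nodes of level $x-1$ are exactly the children of the clear calm gates of level $x$. So \eqref{flow} and the bound for rough gates give, for $x<x'\le k+D$,
\begin{equation}\label{grow}
\frac1{12}\sum_{x<z\le x'}r_z\le g_{x'}-g_x+3\omega .
\end{equation}

Next we bound $g_x$ by the $r_z$. Fix $x$. For a node $b$, let $\Xi_b$ be the sum of $I_vd_v$ over all its descendants of level $x$.

Consider the nodes of level $x$ with a given clear head $a$. One of $d_a^+,d_a^-$ is zero. By iterating \eqref{flow}, one of the two sums $\sum I_vd_v^\pm$ over these nodes is at most $2\sum I_us_u$, taken over the gates with head $a$. Their signed sum $\sum I_vd_v$ equals $\Xi_a-\sum_b\Xi_b$, where $b$ runs over the rough gates above level $x$ with head $a$. Therefore
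\begin{equation}\label{align}
g_x\le4\omega+\E\sum_a|\Xi_a|+\E\sum_b|\Xi_b|,
\end{equation}
where $a$ runs over the clear heads, and $b$ over the clear rough gates above level $x$.

These signed sums are small. Let $b$ be any node of level $x+j$. Let $\bar I$ be the largest weight on level $x$, and put $\sigma=2^{j/2}\bar I$ and $K=\sqrt{\log J}$. Then $\sigma\lesssim I_b\beta^j$, where $\beta=\sqrt2\,p<1$.

The martingales $d_v$ of level $x$ are orthogonal, since a query changes only one of them. By Doob's inequality, $|\Xi_b|$ ever reaches $\sigma$ with probability at most $\bar I\sigma^{-2}\sum I_v\E|d_v|$, where the sum is over the descendants of $b$ of level $x$. At the first such moment $|\Xi_b|\le2\sigma$.

Given the state at that moment, the later change of $\Xi_b$ is a conditional expectation of a sum of $2^j$ independent centered variables. These are the weighted true values of the nodes minus their current means, and each has range at most $\bar I$. The inequalities of Jensen and Hoeffding give
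\[
\E\big(|\Xi_b|-(K+2)\sigma\big)^+\le2^{-j/2}e^{-2K^2}\sum I_v\E|d_v| .
\]
Summed over all nodes $b$, the right side is $O(J^{-2}N)$. So, at this price, we may replace each $|\Xi|$ in \eqref{align} by $CK\beta^j$ times the weight of its node.

Choose $D_0=O(\log J)$ with $\beta^{D_0}\le J^{-2}$, and suppose $x+D_0\le k+D$. The root contributes $\negl$, since $J-x\ge D$. The other nodes with $j\ge D_0$ are rough or children of rough gates, and contribute $O(KJ^{-2}N)$. The remaining nodes are clear rough gates, covered by \eqref{grow}. With $\omega'=\omega+J^{-2}N+\negl$ and $K'=CK$, we obtain $g_x\le K'(g_{x+D_0}-g_x+4\omega')$. Equivalently,
\[
g_x-4K'\omega'\le\frac{K'}{K'+1}\,(g_{x+D_0}-4K'\omega').
\]
We can iterate this $\lfloor D/D_0\rfloor\gtrsim\log^2J$ times from $x=k$, and every $g_x$ is at most $2N$. Hence $g_k\lesssim K\omega'$. Summing over $k$ proves the claim.
\hfill Q.E.D.(Claim 2)

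\vspace{\baselineskip}

\textbf{Claim 3}~ For each node $v$ of middle level there are nonnegative submartingales $R_v,\Psi_v$, depending only on the state under $v$, such that
\[
\delta\le R_v\le\delta+\sqrt{2Z_v},\qquad\Psi_v\lesssim\min\big(\sqrt{Z_v}\log J,\ JZ_v\big).
\]
At every leaf $\ell$ under $v$ with $e(\ell)\ge0.9$, the drift of $\Psi_v$ is at least $c\,c_\ell/(I_vR_v)$.

Proof of Claim 3:~ Let $1\le i\le\log_\varphi J$. A \emph{marking} $\mu$ gives one of the marks $0,1,*$ to each descendant $g$ at distance $2i$ from $v$. View it as a state of the tree with these nodes as leaves, where $*$ means unqueried. It determines quantities $X^\mu,Z^\mu$.

Let $\rho_g(\mu)$ be the product of $X^\mu_w$ over the $i$ siblings $w$ along the path from $g$ to $v$ that have odd distance from $v$. Put
\[
Q_i(\mu)=\max\{\rho_g(\mu):\mu_g=0\},\qquad t_i=p^i/5,\qquad H_i=(Q_i-t_i)^+,
\]
where the empty maximum is 0.

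By Cauchy--Schwarz, $X_w^2\le Y_w+p_w^2W_w$. So \eqref{triple} gives $Z_u\ge(1-C/J)Y_{v'}X_w^2$ and $Y_u\ge Z_{v'}$ at any gate $u$ with children $v',w$. Using these alternately along the path, we get $Q_i(\mu)^2\le2Z_v^\mu$.

Fix $g$. Let $Q^0,Q^1,Q^*$ be the values of $Q_i$ when the mark of $g$ is set to $0,1,*$, and define $H^0,H^1,H^*$ likewise. Each $\rho_{g'}$ is affine in $X^\mu_g$. Hence
\begin{equation}\label{convex}
Q^*\le q_gQ^0+p_gQ^1,\qquad Q^0\ge\rho_g .
\end{equation}
In particular $\Delta=q_gH^0+p_gH^1-H^*$ is nonnegative.

Given a real state, choose the marks independently with probabilities $(Z_g,Y_g,W_g)$, and denote averages by a bar. Since \eqref{triple} is multilinear, the average of $Z^\mu$ is $Z$ at every node. By Proposition~\ref{drift}, the drift of $\bar H_i$ at a leaf under $g$ is $b_g\bar\Delta\ge0$. In the same way $\bar Q_i$ is a submartingale. Define
\[
R_v=\delta+\max_i\bar Q_i,\qquad\Psi_v=Z_v+\sum_i\bar H_i .
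\]
The upper bounds follow from $H_i\le\min(Q_i,Q_i^2/t_i)$ and $Q_i^2\le2Z_v^\mu$.

Suppose $e(\ell)\ge0.9$. If $R_v>t_1/4$, the drift of $Z_v$ suffices. Otherwise take the largest $i$ with $t_i\ge4R_v$. It is in our range because $R_v\ge\delta$, and $t_i\lesssim R_v$. Let $g$ be the ancestor of $\ell$ at distance $2i$ from $v$.

Over the siblings in $\rho_g$, the product $\prod(1-Z_w^\mu)$ has mean at least $0.9$. So it is at least $1/2$ with probability at least $0.8$. In that case $\rho_g\ge2t_i$, because $X_w^\mu\ge p_w(1-Z_w^\mu)$. Also $\bar Q_i\le t_i/4$, so $\min(Q^0,Q^1,Q^*)\le t_i/2$ with probability at least $1/2$.

Both events hold with probability at least $0.3$. Assume that they do. If $Q^*\le t_i$, then $\Delta\ge q_gt_i$. Otherwise $Q^1\le t_i/2$, and \eqref{convex} gives $\Delta\ge p_gt_i/2$. Thus $\bar\Delta\gtrsim t_i$. By \eqref{b}, $b_g\gtrsim c_\ell/I_g\asymp c_\ell/(I_vt_i^2)$. So the drift of $\bar H_i$ is at least $c\,c_\ell/(I_vt_i)$, as required.
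\hfill Q.E.D.(Claim 3)

\vspace{\baselineskip}

The predictor walks down from the root. Between siblings $v,w$ of middle level it chooses $v$ with probability $R_v/(R_v+R_w)$. Elsewhere it chooses uniformly. Then $\log(1/\pi)\le2J\log J$. By Claim 1, the queries with $e(\ell)<0.9$ contribute $O(\omega J\log J)$ to the sum to be bounded.

For the other queries we use $\log(1/\pi(\ell))\le4D+\sum_vR_w/R_v$, where $v$ runs over the ancestors of $\ell$ of middle level. The product $\Psi_vR_w$ is a submartingale, because its factors depend on disjoint sets of leaves. By Claim 3, the expected sum of $c_\ell R_w/R_v$ over these queries under $v$ is at most $CI_v\E\Psi_vR_w$. Moreover,
\begin{align*}
\Psi_vR_w&\lesssim\big(\sqrt{Z_vZ_w}+\min(Z_v,\delta)\big)\log J\\
&\lesssim\big(JZ_vZ_w+\min(Z_v,\delta)+\min(Z_w,\delta)\big)\log J .
\end{align*}
For the last step, distinguish whether $\sqrt{Z_vZ_w}\ge\delta$. By \eqref{kappa}, $\min(Z_v,\delta)\lesssim\min(|d_v|,\delta)+\kappa_v$. Summing over $v$ with Claims 1 and 2 completes the proof.
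\end{proof}

Because of the term $\negl$, a block of levels may occasionally yield its value at no cost. The block above it must tolerate this. Put
\[
k_0=\lceil500\log J\rceil,\qquad\varepsilon=2^{-2k_0-3}=J^{-O(1)}.
\]
In a tree \emph{with free leaves}, the values follow the critical IID, and each leaf is independently free with probability $\varepsilon$. The initial state shows the free leaves and their values. They do not count as queries.

\begin{prop}\label{free}
On the tree of height $J$ with free leaves, there are a predictor and a number $L=C\log^4J$ with the following property. If a search makes $n$ queries on average and $\tau=\varphi^J\E|X_o-p|/(2pq)$, then
\[
\E\sum_\ell\log\frac1{\pi(\ell)}\le L\big(n+J(n-\tau)\big)+\negl .
\]
\end{prop}

\begin{proof}
Let $\nu_v$ be the number of free leaves under $v$. Except with probability $2^J(2^{2k_0}\varepsilon)^J=4^{-J}$, every node of level $2k_0$ has $\nu_v\le J$. Fix such a set of free leaves.

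For the analysis only, \emph{expose} each node $v$ of level $k\le k_0$ independently with probability $\min(1,0.99^k\nu_v)$. All free leaves are exposed. The \emph{environment} $\mathcal E$ consists of the free set, the exposed nodes, and the values of all leaves under them. Conditioned on $\mathcal E$, the values follow an ID. Write its probabilities as $p_v=p+\xi_v$.

\emph{The environment is nearly critical.} At each gate, $\xi_u^+\le p(\xi_v^-+\xi_w^-)$ and $\xi_u^-\le\xi_v^++\xi_w^+$. So $\psi=\xi^++\sqrt p\,\xi^-$ satisfies $\psi_u\le\sqrt p\,(\psi_v+\psi_w)$. Also $\sqrt p\,|\xi|\le\psi\le1/2$. If no proper ancestor of $v$ is exposed, it follows that
\begin{equation}\label{xi}
|\xi_v|\le\sum_gp^{\mathrm{dist}(g,v)/2},
\end{equation}
where $g$ runs over the exposed nodes in the subtree of $v$. At level $2k_0$ this gives $|\xi_v|\le5Jp^{k_0/2}\le J^{-5}$.

Given the set of exposed nodes, the $\xi_v$ of any one level are independent and centered. Unroll the recursion $\xi_u=-p(\xi_v+\xi_w)-\xi_v\xi_w$ down to level $2k_0$, and apply \eqref{mz} to each level. If $M$ bounds $\|\xi\|_{4J}$ from level $2k_0$ up to the children of $u$, then
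\[
\|\xi_u\|_{4J}\le4\sqrt J\,(J^{-5}+8M^2),
\]
since $\sum_i(\sqrt2\,p)^i<8$. By induction $\|\xi_u\|_{4J}\le J^{-4}$. Hence, except with probability $4^{-J}$, all nodes of level at least $2k_0$ have $|\xi_v|\le J^{-3}$.

The exceptional environments contribute only $\negl$ to every sum below, and for them we use the uniform predictor. Also, above level $2k_0$ the largest value of $\E\xi^2$ on a level is at most $0.8$ times that on the previous level. So $\varphi^J\E|\xi_o|=\negl$.

\emph{The weights.} For a leaf $\ell$ that is not free, let $\chi_\ell=0$ if an ancestor is exposed. Otherwise let $\chi_\ell=\prod_w(p_w/p)$, over the siblings $w\in S(\ell,o)$ of level below $2k_0$. Then $c_\ell=pq\,\chi_\ell\,(1+O(J^{-2}))$.

Fix all leaf values and average over the exposure only. Put $B=\sum_w0.99^{\mathrm{level}(w)}\nu_w$ over the same siblings, and $y=e^{-9B}$. Summing geometric series, the probability that no ancestor is exposed is at most
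\[
\exp(-99B+100J\cdot0.99^{k_0})\le y^3(1+2J^{-3}).
\]
Given this event, the $\xi_w$ are independent, and \eqref{xi} gives $\E|\xi_w|\le5\cdot0.99^{\mathrm{level}(w)}\nu_w$. So $\prod_w(1+|\xi_w|/p)$ has mean at most $1/y$. Consequently
\[
\E\chi_\ell\le y^2+2J^{-3},\qquad\E(\chi_\ell-1)^+\le y^2-y^3+2J^{-3}.
\]
Since $y^2-y^3\le1-y^2$, we obtain
\begin{equation}\label{chi}
\E\chi_\ell\le1+2J^{-3},\qquad\E(1-\chi_\ell)^+\le2(1-\E\chi_\ell)+4J^{-3}.
\end{equation}
The search does not see the exposure, so we may sum \eqref{chi} over its queries.

\emph{The predictor.} Apply Proposition~\ref{entropy} in each environment that is not exceptional, and call the predictor $\pi^{\mathcal E}$. Put $n'=\E\sum_\ell\chi_\ell$. Let $\eta$ denote any error of size $O(J^{-2}n)+\negl$.

By Jensen's inequality, conditioning on $\mathcal E$ as well as on the state can only increase $\E|X_o-p|$. So the average of $\omega\ge0$ is at most $pq(n'-\tau)+\eta$. With \eqref{chi}, this gives $\tau\le n'+\eta$ and $n'\le n+\eta$. Hence
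\begin{align*}
\E\sum_\ell\chi_\ell\log(1/\pi^{\mathcal E}(\ell))&\lesssim\big(n+J(n-\tau+\eta)\big)\log^4J,\\
\E\sum_\ell(1-\chi_\ell)^+\log(1/\pi^{\mathcal E}(\ell))&\lesssim(n-\tau+\eta)\,J\log J .
\end{align*}
Add these. Since $n-\tau\ge-\eta$, the term $J\eta$ can be absorbed into $n+J(n-\tau)+\negl$.

Finally let $\pi$ be the conditional expectation of $\pi^{\mathcal E}$ given the state. It does not depend on the search. Given the state, the next query is independent of $\mathcal E$, so Jensen's inequality finishes the proof.
\end{proof}

\section{Main theorem}

\begin{theo}\label{main} (Main Theorem)
There are absolute constants $c,C>0$ with the following property. Consider the uniform binary AND-OR tree of height $h$ under the critical IID. Suppose that $2\le P\le2^h$, and put $\Lambda=\log(2+h/\log P)$.

(1) We have
\[
\ov(h,P)\le\exp\Big(\frac{C\Lambda(\log P)^2}{h}\Big)+\frac1P .
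\]

(2) Suppose that a $P$-algorithm, possibly randomized, outputs the value of the root with probability at least $2/3$ and takes $T$ rounds on average. Then
\[
\frac{PT}{\varphi^h}\ge c\exp\Big(\frac{c\,(\log P)^2}{h\Lambda^8}\Big).
\]
In particular, this is a lower bound for $\ov(h,P)$.
\end{theo}

\begin{proof}
(1) In Proposition~\ref{upper}, take the largest $j\ge j_0$ with $c_0p^jm\ge2\log P$. Then $m\ge2$, $m\asymp h/j$ and $j\lesssim\Lambda$. Maximality gives $p^jm\lesssim\log P$. Hence
\[
q^jm=(p^jm)^2/m\lesssim\Lambda(\log P)^2/h,
\]
and the second term in Proposition~\ref{upper} is at most $1/P$. If there is no such $j$, then $\log P\gtrsim h$, and the bound $\ov(h,P)\le P$ given by SOLVE suffices.

(2) Let $J$ be large. Take $\varepsilon$, $L$ and $\pi$ from Proposition~\ref{free}, and put $\alpha=1/(2JL)$ and $\lambda=1-\alpha$.

A \emph{stepwise algorithm} tosses coins in each step, and as a result queries at most one unrevealed leaf. Let $\gamma_\ell$ be the probability that the step queries $\ell$, given everything the algorithm has seen or tossed before. The step pays
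\[
\|\gamma\|=\Big(\sum_\ell\gamma_\ell^{1/\lambda}\Big)^\lambda ,
\]
where the sum is over all leaves. The \emph{payment} of the algorithm is the expected sum over its steps. Thus unpredictable queries are cheaper.

A round with $B$ queries can be performed in uniformly random order. It then pays $\sum_{i\le B}i^{-\alpha}\le B^\lambda/\lambda$. So our $P$-algorithm gives a stepwise algorithm with payment at most $TP^\lambda/\lambda$.

Put $G(X)=\min(X/p,(1-X)/q)$.

\vspace{\baselineskip}

\textbf{Claim 1}~ Consider either a tree of height $r=J$ with free leaves, or a tree of height $r<J$ without them. Put $\Theta=(1+2/J)p^J$ in the first case and $\Theta=2p^r$ in the second. There are a predictor $\pi$ and a function $V$ of the state with the following properties.
\begin{itemize}
\item $0\le V\le G(X_o)$.
\item The drift of $V$ at $\ell$ is at least $-\Theta\pi(\ell)^\alpha$.
\item In the initial state, $\E V^{1/\lambda}\ge1-\varepsilon$.
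\end{itemize}

Proof of Claim 1:~ In the second case take $V=W_o$ and the uniform predictor. Proposition~\ref{drift} applies, and $2^{\alpha r}\le2$.

In the first case, let $V$ be the minimum, over all searches from the given state, of
\[
\E\Big[\Theta\sum_\ell\pi(\ell)^\alpha+G(X_o)\Big].
\]
The first two properties hold because a search may stop at once, or may begin with $\ell$.

For the third, take any search from the initial state, with $n$ and $\tau$ as in Proposition~\ref{free}. Since $\E X_o=p$, we have $\E G(X_o)=1-p^J\tau$. The left side in Proposition~\ref{free} is nonnegative, so $(1+1/J)n\ge\tau-\negl$. Using $x^\alpha\ge1-\alpha\log(1/x)$, we get
\[
\E\sum_\ell\pi(\ell)^\alpha\ge n-\frac n{2J}-\frac{n-\tau}2-\negl\ge\Big(1-\frac1J\Big)\tau-\negl .
\]
Hence initially $\E V\ge1-p^J\negl$. Since $\varepsilon=J^{-O(1)}$, the third property holds for large $J$.
\hfill Q.E.D.(Claim 1)

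\vspace{\baselineskip}

\textbf{Claim 2}~ In either case of Claim 1, let $A$ be a stepwise algorithm for height $H+r$, with or without free leaves accordingly. Then there is a stepwise algorithm $B$ for height $H$ with free leaves that has the same success probability. Its payment is at most $\Theta/\lambda$ times that of $A$.

Proof of Claim 2:~ Call the subtrees of height $r$ \emph{blocks}. Their roots are the leaves available to $B$. Algorithm $B$ runs $A$ and invents the answers.

For a block, let $X$ be the conditional probability of its root having value 1 in the invented state, and put $F=V^{1/\lambda}$. We keep a number $U\le F$ determined by the past of $A$. Since $F\le G(X)$, the three numbers
\begin{equation}\label{three}
U,\qquad X-pU,\qquad1-X-qU
\end{equation}
are nonnegative. We maintain the following invariant. The past of $A$ has its true distribution. Given that past, the blocks are independent, and \eqref{three} lists the probabilities that the root of the block is unread by $B$, read with value 1, and read with value 0.

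Suppose that $A$ queries $\ell$ in the block. Let primes denote values after the answer, and let $\E'$ average over the true distribution of the answer. Put
\[
z_\ell=(1-\E'F'/F)^+,\qquad U'=U(1-z_\ell)\,F'/\E'F' ,
\]
with $z_\ell=0$ if $F=0$, and $U'=0$ if $\E'F'=0$. Then $U'\le F'$.

If the root of the block is unread, $B$ reads it with probability $z_\ell$. The three cases now have probabilities $\E'U'$, $\E'(X'-pU')$ and $\E'(1-X'-qU')$. Then $B$ draws the answer from its true distribution reweighted by $U'$, $X'-pU'$ or $1-X'-qU'$, according to the case. This preserves the invariant.

The initial state of each block is invented in the same way, starting from $U=1$ and $X=p$, with $\varepsilon$ in place of $z_\ell$. Here the root is read exactly when it is a free leaf for $B$. The third property in Claim 1 ensures $U'\le F'$.

An unread root has value 1 with probability $p$. So, given the past of $A$, the roots of the blocks are independent with probabilities $X$, as in a true run. Hence $B$ may copy the output of $A$.

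It remains to compare payments. In one step, $B$ reads the root of an unread block $u$ with probability $\sum_{\ell\in u}\gamma_\ell z_\ell$. Convexity of $x^{1/\lambda}$ and Claim 1 give $Vz_\ell\le\Theta\pi(\ell)^\alpha/\lambda$. Also $U\le V^{1/\lambda}$. By Jensen's inequality, the mean amount paid by $B$ in this step, given the past of $A$, is at most
\[
\Big(\sum_uU_u\Big(\sum_{\ell\in u}\gamma_\ell z_\ell\Big)^{1/\lambda}\Big)^\lambda
\le\frac\Theta\lambda\Big(\sum_u\Big(\sum_{\ell\in u}\gamma_\ell\pi(\ell)^\alpha\Big)^{1/\lambda}\Big)^\lambda
\le\frac\Theta\lambda\,\|\gamma\| .
\]
The last step is H\"older's inequality within each block.
\hfill Q.E.D.(Claim 2)

\vspace{\baselineskip}

Write $h=mJ+r$ with $0\le r<J$. Apply Claim 2 once with height $r$, and then $m$ times with height $J$. We reach an algorithm for a single leaf that succeeds with probability at least $2/3$. Guessing succeeds with probability at most $p$. So it must query the leaf with probability at least $(2/3-p)/q-\varepsilon\ge0.1$, and this probability is its payment. Since $(1+2/J)/\lambda\le1+4/J$, we obtain
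\[
0.1\le\frac{2p^h}\lambda\Big(1+\frac4J\Big)^m\,\frac{TP^\lambda}\lambda .
\]
Therefore, for every sufficiently large $J$,
\[
\frac{PT}{\varphi^h}\ge c\exp\Big(\frac{c\log P}{J\log^4J}-\frac{4h}{J^2}\Big).
\]
Take $J=\lceil C_1\Lambda^4h/\log P\rceil$. For a large constant $C_1$, the second term in the exponent is at most half of the first. With $C_1$ fixed we have $\log J\lesssim\Lambda$, and the assertion follows.
\end{proof}

\begin{coro}
In the setting of Theorem~\ref{main}, let $h\to\infty$ and $P=P(h)$.

(1) If $\log P=o(\sqrt{h/\log h})$, the best speed-up is $(1-o(1))P$.

(2) If $\log P/(\sqrt h\log^4h)\to\infty$, the best speed-up is $o(P)$.

(3) For each $\theta\in(0,1]$ there is $\theta'>0$ such that the best speed-up with $P=\lceil2^{\theta h}\rceil$ is $O(P^{1-\theta'})$. The same bound holds for the speed-up over alpha-beta search in computing the value of the minimax tree of Theorem~\ref{pearl}.
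\end{coro}

\begin{proof}
We have $\Lambda\lesssim\log h$. For (1), choose $j$ in Proposition~\ref{upper} as in the proof of Theorem~\ref{main} (1), with $\max(P,h)$ in place of $P$. This gives $\ov(h,P)\le1+o(1)$, while \eqref{identity} gives $\ov(h,P)\ge1$.

Assertion (2) follows from Theorem~\ref{main} (2). So does the first part of (3), where $\Lambda$ is bounded.

For the minimax tree, compare all values with a threshold for which the resulting bits follow the critical IID. Given a queried bit, we can sample the real value of that leaf. So a $P$-algorithm for the minimax value gives a randomized $P$-algorithm for the AND-OR tree with the same number of rounds. Now combine Theorem~\ref{main} (2) with Theorem~\ref{pearl}, decreasing $\theta'$ to absorb the factor $\varphi^{o(h)}$.
\end{proof}

\end{document}
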